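# ORTHONORMAL BASES INSIDE A CONVEX CONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when a closed convex cone in a real, separable, infinite-dimensional Hilbert space contains an orthonormal basis. The cones that do so stably, that is, for every inner product near the given one, are characterized by a trace inequality for copositive operators. The basis can then be formed from finite non-negative combinations of any given generators of the cone.

Under a Gaussian continuity condition on the polar cone, the criterion reduces to a strict form of complete positivity of finite Gram matrices. This determines which continuous kernels of infinite rank on a compact metric space, among those with continuous Gaussian sample paths, admit an orthonormal basis of strictly positive functions. For pointed cones that are not normal, we also determine the infimum of the condition numbers of the Riesz bases in the cone.

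**Key Words:** Conic decomposition, Orthonormal basis, Gram–Schmidt process, Copositive operator, Completely positive kernel, Frame.

## 1. *Introduction*

Let $H$ be a real, separable, infinite-dimensional Hilbert space. The Gram–Schmidt process turns any sequence $a_1,a_2,\dots$ with dense span into an orthonormal basis

$$e_k=\sum_{i\in I_k}\mu_{ki}\,a_i,\qquad I_k\ \text{finite}. \tag{1.1}$$

Every $z\in H$ then has the Fourier expansion

$$z=\sum_k (z,e_k)\,e_k. \tag{1.2}$$

Now let $C_0$ be the set of finite non-negative combinations of the $a_i$, and let $C$ be its closure. Every closed convex cone in $H$ arises in this way from some sequence. The polar cone is $C^*=\{y:(y,z)\le0\ \ \forall z\in C\}$. By Moreau's theorem [17], each $b\in H$ splits uniquely into orthogonal components $z^*\in C$ and $y^*\in C^*$.

Barzilai and Ben-Tal [2] looked for a counterpart of (1.1)–(1.2) for $z^*$. They obtained a series $z^*=\sum c_kd_k$ with $d_k\in C_0$ that satisfies Bessel's inequality. Their vectors $d_k$ depend on $b$ and may be linearly dependent. We ask when these concessions are unnecessary: *when can* (1.1) *be achieved with all $\mu_{ki}\ge0$?*

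**Example 1.1.** Let $H$ be a space of functions with reproducing kernel $K$, and let $C$ consist of its non-negative members. The question is then whether $K(s,t)=\sum_k e_k(s)e_k(t)$ with functions $e_k$ that are both non-negative and orthonormal in $H$. We return to this case in Section 6.

Earlier work has centered on the non-negative functions in $L^p$. Powell and Spaeth [18] showed that in $L^2(\mathbb R)$ this cone contains no frame. Non-negative Schauder bases, necessarily conditional, were constructed by Johnson and Schechtman [13] for $p=1$, by Freeman, Powell and Taylor [8] for $p=2$, and by Freeman, Liehr and Taylor [7] for all $1\le p<\infty$.

In finite dimensions our question belongs to the theory of *completely positive* matrices, those of the form $MM^T$ with $M$ entrywise non-negative. The completely positive matrices of a given order form a closed cone [3]. If $y_1,\dots,y_N$ span $\mathbb R^n$, the cone $\{x:(x,y_i)\le0\ \forall i\}$ contains an orthonormal basis exactly when their Gram matrix has such a factor $M$ with $n$ columns. Complete positivity alone is far from sufficient, since a matrix of order $n$ may need about $n^2/2$ columns [4].

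Dropping the restriction on the number of vectors makes the problem convex. Write $d\otimes d$ for the operator $x\mapsto(x,d)d$, and call $(d_k)$ a *Parseval frame* if $\sum d_k\otimes d_k=I$ strongly. Kutyniok, Okoudjou, Philipp and Tuley [14] used separation by quadratic forms to decide when a finite system can be rescaled to a Parseval frame. This relaxation already loses information in $\mathbb R^3$.

**Example 1.2.** Let $\Gamma_\lambda=\{x\in\mathbb R^3:|x_1|,|x_2|\le\lambda x_0\}$. The four vectors $\frac12(1,\pm1,\pm1)$ form a Parseval frame in $\Gamma_1$. In an orthonormal basis the squares of each coordinate add up to $1$. An orthonormal basis in $\Gamma_1$ would therefore consist of vectors $(1,\pm1,\pm1)/\sqrt3$, no two of which are orthogonal. By compactness, some $\Gamma_\lambda$ with $\lambda>1$ also contains no orthonormal basis, although it has a Parseval frame in its interior.

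We show that in infinite dimensions the relaxation is exact, provided both problems are posed stably. Call a self-adjoint trace class operator $T$ *copositive* if $(Tx,x)\ge0$ on $C$. Call a bounded self-adjoint operator $S$ *admissible* if

$$0\le \operatorname{tr}(ST)\le\liminf_{n\to\infty}\operatorname{tr}(ST_n) \tag{1.3}$$

whenever the $T_n$ are copositive and $T_n\to T$ weak\*. This convergence means that the trace norms are bounded and $(T_nx,x)\to(Tx,x)$ for every $x$.

Our main result, Theorem 4.1, applies to every closed convex cone in $H$. It states that *$C$ contains an orthonormal basis for every inner product near the given one if and only if every self-adjoint operator near $I$ is admissible.* The bases can then be taken in $C_0$. Theorem 4.2 gives a corresponding criterion for Riesz bases in a class of cones that includes all pointed non-normal ones.

Section 2 gives the orthogonalization procedure and Section 3 the duality argument. In Section 5 we assume a Gaussian continuity condition on $C^*$ and replace (1.3) by a condition on finite matrices. Section 6 treats kernels and shows that the additional hypotheses in Theorems 4.2 and 5.3 cannot be omitted.

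## 2. *The Conic Orthogonalization Procedure*

Put

$$\rho(x)=\operatorname{dist}(x,C)=\sup\{(x,y):y\in C^*,\ \|y\|\le1\},\qquad q(x)=\max\{\rho(x),\rho(-x)\}. \tag{2.1}$$

The second formula for $\rho$ follows from Moreau's theorem. The function $\rho$ is sublinear, $q$ is a seminorm, and $q(x)\le\|x\|$.

Let $B(e,r)$ denote the closed ball with center $e$ and radius $r$. Every $x$ is the sum of an element of $C$ and a vector of norm $\rho(x)$. Hence

$$B(e,r)\subset C,\quad \rho(x)\le tr\quad\Longrightarrow\quad B\big(te+x,\ tr-\rho(x)\big)\subset C. \tag{2.2}$$

We call $C$ *flat* if every closed subspace of finite codimension contains unit vectors with $q$ arbitrarily small. Bounded invertible operators preserve flatness. A cone is flat whenever $q(x_n)\to0$ for some weakly null sequence of unit vectors.

In particular, a pointed cone that is not normal is flat. Indeed, non-normality means that there are $x_n,x_n'\in C$ with $\|x_n\|=1$ and $x_n+x_n'\to0$. Then $q(x_n)\to0$, and every weak cluster point of $(x_n)$ lies in $C\cap(-C)=\{0\}$.

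The procedure has three steps. The first is Naimark's dilation (see [10]), carried out in directions where $q$ is small.

**Lemma 2.1.** *Let $C$ be flat, let $(d_k)$ be a Parseval frame for $H$, and let $\eta>0$. There is an orthonormal basis $(f_k)$ of $H$ with $\sum_kq(f_k-d_k)^2<\eta^2$.*

*Proof.* Choose an orthonormal sequence $(u_n)$ with $\sum q(u_n)<\eta/2$. Let $U$ be its closed span and $P$ the orthogonal projection onto $U$. Let $(\delta_k)$ be the standard basis of $\ell_2$. For any contraction $X:\ell_2\to U$, Minkowski's inequality gives

$$\Big(\sum_kq(X\delta_k)^2\Big)^{1/2}\le\sum_nq(u_n)\Big(\sum_k(X\delta_k,u_n)^2\Big)^{1/2}<\frac\eta2. \tag{2.3}$$

Define $A:\ell_2\to H$ by $A\delta_k=d_k$, so that $AA^*=I$. Then $(I-P)A$ is a partial isometry onto $U^\perp$. Its kernel $N$ contains $A^*U$ and is therefore infinite-dimensional.

Let $W$ map $N$ isometrically onto $U$ and vanish on $N^\perp$. The operator $(I-P)A+W$ is unitary, so the vectors

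$$f_k=d_k-PA\delta_k+W\delta_k$$

form an orthonormal basis. Apply (2.3) to $PA$ and to $W$. □

The second step moves all the vectors into the cone by a single plane rotation. It is valid in finite dimensions as well.

**Lemma 2.2.** *Let $f_0,f_1,\dots$ be a finite or infinite orthonormal system with at least two members. Suppose that $B(f_0,r)\subset C$, $0<r\le1$, $0<\theta\le r/2$, and*

$$\Big(\sum_{k\ge1}\rho(f_k)^2\Big)^{1/2}<\frac{\theta r}{4}. \tag{2.4}$$

*Then there is a rotation $V$ of a plane in the closed span of the system such that $\|V-I\|\le\theta$ and $Vf_k\in\operatorname{int}C$ for all $k$.*

*Proof.* By (2.4) there are numbers $\beta_k>4\rho(f_k)/(\theta r)$, $k\ge1$, with $\sum\beta_k^2=1$. Put $g=\sum_{k\ge1}\beta_kf_k$. Let $V$ be the identity on $\{f_0,g\}^\perp$, and set

$$Vf_0=\cos\theta\,f_0-\sin\theta\,g,\qquad Vg=\sin\theta\,f_0+\cos\theta\,g.$$

Then $\|V-I\|\le\theta<r$, so $Vf_0\in\operatorname{int}C$. For $k\ge1$,

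$$Vf_k=f_k+\beta_k(Vg-g)=f_k+(\beta_k\sin\theta)\,e,\qquad e=f_0-\tan(\theta/2)\,g.$$

Since $\tan(\theta/2)\le r/2$, we have $B(e,r/2)\subset C$. Moreover

$$(\beta_k\sin\theta)\,r/2\ge\beta_k\theta r/4>\rho(f_k).$$

By (2.2), $Vf_k\in\operatorname{int}C$. □

The third step replaces the vectors by finite combinations of the generators. The approximation under finitely many linear constraints follows an argument of Yamabe [20].

**Lemma 2.3.** *If $\operatorname{int}C$ contains an orthonormal basis, so does $C_0\cap\operatorname{int}C$.*

*Proof.* Suppose that $(f_k)_{k\ge1}$ is an orthonormal basis in $\operatorname{int}C$ whose first $n-1$ members lie in $C_0$. Choose $0<r\le1$ such that $B(f_n,2r)$ and $B(f_{n+1},2r)$ lie in $C$. Put

$$\theta=\min\{r/2,2^{-n}\},\qquad \tau=\theta r/8,\qquad\sigma=\tau/4.$$

We first find a unit vector $x\in C_0$, orthogonal to $f_1,\dots,f_{n-1}$, with $\|x-f_n\|\le\tau$. For $n=1$ this follows from the density of $C_0$ in $C$.

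For $n>1$, approximate each point $f_n\pm\sigma f_j$, $j<n$, to within $\sigma/n$ by a point of $C_0$. Every unit vector of $L=\operatorname{span}\{f_j:j<n\}$ has a positive inner product with one of these approximants, because $\sigma/\sqrt{n-1}>\sigma/n$. Hence $0$ lies in the convex hull of their projections on $L$. The corresponding convex combination belongs to $C_0\cap L^\perp$ and is within $2\sigma$ of $f_n$. Normalizing it gives $x$, and $x\in\operatorname{int}C$.

Let $W$ be the rotation of $\operatorname{span}\{f_n,x\}$ that takes $f_n$ to $x$. Then $W-I$ has rank at most two and norm at most $\tau$. Consequently $B(Wf_{n+1},r)\subset C$ and

$$\sum_{k>n+1}\rho(Wf_k)^2\le\sum_k\|Wf_k-f_k\|^2\le2\tau^2<(\theta r/4)^2.$$

Apply Lemma 2.2 to $(Wf_k)_{k\ge n+1}$, and put $U_n=VW$. This unitary operator fixes $f_1,\dots,f_{n-1}$, takes $f_n$ into $C_0$, and keeps the whole basis in $\operatorname{int}C$. It satisfies $\|U_n-I\|\le2^{1-n}$.

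Carry this out for $n=1,2,\dots$. The products $U_n\cdots U_1$ converge in norm to a unitary operator. The $k$-th vector does not move after stage $k$, so the limiting basis lies in $C_0\cap\operatorname{int}C$. □

**Proposition 2.4.** *If $C$ is flat and contains a Parseval frame with a member in $\operatorname{int}C$, then $C_0\cap\operatorname{int}C$ contains an orthonormal basis of $H$.*

*Proof.* Number the frame so that $B(d_0,2r)\subset C$, where $0<r\le1$. Apply Lemma 2.1 with $\eta=r^2/8$. Then $B(f_0,r)\subset C$ by (2.2), and $\rho(f_k)\le q(f_k-d_k)$ for every $k$. Lemma 2.2 applies with $\theta=r/2$, and Lemma 2.3 finishes the proof. □

## 3. *Properties of Frame Operators*

Let $\mathcal B$, $\mathcal K$ and $\mathcal T$ be the spaces of bounded, compact and trace class self-adjoint operators. Under the trace pairing, $\mathcal K^*=\mathcal T$ and $\mathcal T^*=\mathcal B$. Let $\mathcal P\subset\mathcal T$ be the cone of copositive operators. Define

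$$\mathcal F=\mathcal F(C)=\Big\{S\in\mathcal B:\ S=\sum_kd_k\otimes d_k\ \text{ strongly},\ d_k\in C\Big\}, \tag{3.1}$$

and let $\mathcal F_0$ consist of the finite sums. Both are convex cones. Since all terms are positive, a strongly convergent sum of elements of $\mathcal F$ belongs to $\mathcal F$.

The next lemma is analogous to the description of normal weights by lower semicontinuity [9]. The passage from weak to norm approximation in its proof is the device used for quasicentral approximate units [1].

**Lemma 3.1.** *The admissible operators form the norm closure of $\mathcal F$.*

*Proof.* For $S$ as in (3.1) we have $\operatorname{tr}(ST)=\sum_k(Td_k,d_k)$, so (1.3) follows from Fatou's lemma. Condition (1.3) passes to norm limits in $S$, because the $T_n$ have bounded trace norms.

Conversely, let $S$ be admissible. Fix a positive injective $T_0\in\mathcal T$.

*Step 1.* We claim that for every $\varepsilon>0$ there are $G\in\mathcal K$ and $F\in\mathcal F_0$ such that

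$$S-G\ \text{is admissible},\qquad\operatorname{tr}\big((S-G)T_0\big)<\varepsilon,\qquad\|G-F\|<\varepsilon. \tag{3.2}$$

Put $\varphi(T)=\operatorname{tr}(ST)$ on $\mathcal P$, and $\varphi=+\infty$ elsewhere. This function is sublinear, and by (1.3) its sublevel sets are weak\* sequentially closed. As $\mathcal K$ is separable, the Krein–Šmulian theorem shows that they are weak\* closed. Hence $\varphi$ is the support function of the convex set

$$\mathcal G=\{G\in\mathcal K:\ \operatorname{tr}(GT)\le\operatorname{tr}(ST)\ \ \forall T\in\mathcal P\}.$$

Since $\operatorname{tr}(ST)\le\varphi(T)$ for all $T\in\mathcal T$, the separation theorem puts $S$ in the $\sigma(\mathcal B,\mathcal T)$-closure of $\mathcal G$. The operator $S$ is also non-negative on $\mathcal P$, which is the dual cone of $\mathcal F_0$. Thus $S$ lies in the $\sigma(\mathcal B,\mathcal T)$-closure of $\mathcal F_0$ as well.

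It follows that the origin belongs to the weak closure of the convex set

$$\big\{\big(G-F,\ \operatorname{tr}((S-G)T_0)\big):\ G\in\mathcal G,\ F\in\mathcal F_0\big\}\subset\mathcal K\times\mathbb R.$$

It therefore belongs to the norm closure, which gives the two estimates in (3.2). The operator $S-G$ satisfies the first inequality in (1.3) because $G\in\mathcal G$, and the second because $G$ is compact.

*Step 2.* Starting from $S_0=S$, apply Step 1 repeatedly with tolerances $2^{-j}\varepsilon$. This gives admissible operators $S_j=S_{j-1}-G_j$ and operators $F_j\in\mathcal F_0$ with

$$F_1+\dots+F_j=S-S_j+D_j,\qquad D_j=\sum_{i\le j}(F_i-G_i). \tag{3.3}$$

The $D_j$ converge in norm to an operator $D$ with $\|D\|\le\varepsilon$.

Admissible operators are positive, since $x\otimes x\in\mathcal P$ for every $x$. The increasing sums in (3.3) are thus bounded by $S+\varepsilon I$, and they converge strongly to some $F\in\mathcal F$. Hence the $S_j$ converge strongly and boundedly to the positive operator $S_\infty=S+D-F$.

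By (3.2), $\operatorname{tr}(S_\infty T_0)=0$, so $S_\infty=0$. Therefore $\|S-F\|\le\varepsilon$. □

The closure can be removed at interior points, by the usual convex series argument [12].

**Lemma 3.2.** *The cone $\mathcal F$ and its norm closure have the same interior in $\mathcal B$.*

*Proof.* Suppose that the closed ball of radius $\delta$ about $S$ lies in the closure. Put $S_1=S$. Given $S_j$ in this ball, choose $F_j\in\mathcal F$ with $\|S_j-F_j\|\le\delta/2$. Then $S_{j+1}=S+2(S_j-F_j)$ is again in the ball, and

$$2^{-j}F_j=2^{-j}S_j-2^{-j-1}S_{j+1}+2^{-j-1}S.$$

Summation gives $S=\sum_{j\ge1}2^{-j}F_j\in\mathcal F$. □

**Lemma 3.3.** *If $I\in\operatorname{int}\mathcal F$, then $C$ has non-empty interior, $C^*\cap B(0,1)$ is compact, and $C$ is flat.*

*Proof.* We may assume that $C^*\ne\{0\}$. Choose $\delta>0$ such that $I-\delta D\in\mathcal F$ for every self-adjoint contraction $D$. For $S$ as in (3.1) and $y,y'\in C^*$,

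$$(Sy,y')=\sum_k(y,d_k)(y',d_k), \tag{3.4}$$

and every term is non-negative.

If $y,y'$ are unit vectors, there is a self-adjoint isometry $D$ with $Dy=y'$. Then (3.4), with $S=I-\delta D$, gives $(y,y')\ge\delta$. As $y'$ is an arbitrary unit vector of $C^*$, we obtain $B(-y,\delta)\subset C^{**}=C$.

Suppose that $C^*\cap B(0,1)$ is not compact. It then contains a sequence that converges weakly but has no norm convergent subsequence. After passing to a subsequence, we can write it as

$$y_n=y+\sigma w_n+o(1),$$

where $\sigma>0$ and $(w_n)$ is orthonormal. Let $D$ interchange $w_{2n-1}$ and $w_{2n}$ for every $n$, and vanish on the orthogonal complement of the $w_n$. For $S=I-\delta D$,

$$(Sy_{2n-1},y_{2n})\to(Sy,y)-\delta\sigma^2.$$

By (3.4) and Fatou's lemma, the limit is at least $(Sy,y)$. This contradiction proves compactness.

By (2.1), $q$ now tends to zero along every orthonormal sequence. Hence $C$ is flat. □

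## 4. *Existence of Orthonormal Bases*

The results of Sections 2 and 3 combine as follows.

**4.1 Orthogonalization Theorem.** *For every closed convex cone $C=\overline{C_0}$ in $H$, the following are equivalent.*

(a) *For every $S\in\mathcal B$ in some norm neighborhood of $I$, the cone $C$ contains a basis of $H$ that is orthonormal for the inner product $(S\,\cdot\,,\cdot)$.*

(b) *Every $S\in\mathcal B$ in some norm neighborhood of $I$ is admissible.*

(c) *Statement* (a) *holds with $C_0\cap\operatorname{int}C$ in place of $C$.*

*Proof.* Clearly (c) implies (a).

If $(e_k)$ is an orthonormal basis for $(S\,\cdot\,,\cdot)$, then $(S^{1/2}e_k)$ is an orthonormal basis for the original inner product. Hence $\sum e_k\otimes e_k=S^{-1}$. Thus (a) gives $I\in\operatorname{int}\mathcal F$, and (b) follows from Lemma 3.1.

Assume (b). Lemmas 3.1 and 3.2 give $I\in\operatorname{int}\mathcal F$. By Lemma 3.3, $C$ is flat and has an interior point $e$. Scale $e$ down until $I-e\otimes e\in\mathcal F$. Then $e$ belongs to a Parseval frame in $C$, and Proposition 2.4 gives the required basis for $S=I$.

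For $S$ near $I$ we have $S^{-1}\in\operatorname{int}\mathcal F(C)$, and so $I\in\operatorname{int}\mathcal F(S^{1/2}C)$. Apply the preceding paragraph to the cone generated by the $S^{1/2}a_i$, and map the resulting basis back by $S^{-1/2}$. □

A *Riesz basis* $(d_k)$ is the image of an orthonormal basis under a bounded invertible operator. Its *condition number* is $\|S\|\,\|S^{-1}\|$, where $S=\sum d_k\otimes d_k$. This number equals $1$ exactly for multiples of orthonormal bases. The next theorem does not require $C$ to have interior points.

**4.2 Theorem.** *Let $C$ be flat. Then $C$ contains a Riesz basis of $H$ if and only if some admissible operator is invertible. The infimum of the condition numbers of such bases equals*

$$\inf\{\|S\|\,\|S^{-1}\|:\ S\ \text{admissible and invertible}\}, \tag{4.1}$$

*and it is unchanged if the bases are required to lie in $C_0$. It equals $1$ if and only if $I$ is admissible.*

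*Proof.* For a Riesz basis in $C$, the operator $\sum d_k\otimes d_k$ is invertible and admissible. This gives one inequality.

For the other, Lemma 3.1 allows us to consider only invertible $S\in\mathcal F$. The cone $S^{-1/2}C$ is flat and contains a Parseval frame. Let $0<\eta<1$. By Lemma 2.1 and density, there are an orthonormal basis $(f_k)$ and vectors $g_k\in S^{-1/2}C_0$ with $\sum\|f_k-g_k\|^2<\eta^2$.

The operator $f_k\mapsto g_k$ is within $\eta$ of $I$. Hence $(S^{1/2}g_k)$ is a Riesz basis in $C_0$, with condition number at most

$$\|S\|\,\|S^{-1}\|\,\Big(\frac{1+\eta}{1-\eta}\Big)^2.$$

The last assertion holds because the admissible operators form a norm closed cone of positive operators. □

**4.3 *Remarks***

(a) Under the conditions of Theorem 4.1, one system (1.1) with $\mu_{ki}\ge0$ serves for all $b$:

$$z^*=\sum_kc_ke_k,\qquad c_k=(z^*,e_k),\qquad\sum_kc_k^2=\|b\|^2-\|y^*\|^2.$$

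Thus $\sum c_k^2=\|b\|^2$ exactly when $b\in C$. The Fourier coefficients of $y^*$ are all non-positive. The $c_k$ may have either sign.

(b) Theorem 4.1 is false in $\mathbb R^3$. In Example 1.2 the image of the frame under $S^{1/2}$ stays in $\Gamma_\lambda$ for all $S$ near $I$. So condition (b) holds there, while condition (a) fails.

(c) A frame need not have a subfamily that is a Riesz basis [19]. By Theorem 4.2, non-negative combinations do yield one whenever the frame generates a flat cone. We do not know whether this remains true for all cones. The formula (4.1) does not (Example 6.4).

## 5. *The Gaussian Case*

Let $\xi_1,\xi_2,\dots$ be independent standard normal variables. Throughout this section we assume that, for some orthonormal basis $(h_j)$,

$$\tau_l^2:=\sup_{m>l}\ \mathbb E\,q\Big(\sum_{l<j\le m}\xi_jh_j\Big)^2\longrightarrow0\qquad(l\to\infty). \tag{G}$$

By (2.1), this says that the random series $\sum\xi_j(h_j,y)$ converges in mean square in the supremum norm over $C^*\cap B(0,1)$. It is a form of Dudley's Gaussian continuity condition [6].

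For a positive operator $R$ of finite rank, let $g_R$ be a centered Gaussian vector with covariance $R$. By Jensen's inequality, $\mathbb E\,q(g_R)^2$ increases with $R$. For any bounded positive $R$ put

$$\gamma(R)=\sup\{\mathbb E\,q(g_{R'})^2:\ 0\le R'\le R,\ R'\ \text{of finite rank}\}.$$

We need one finite-dimensional fact. If $R$ is a positive operator on an $n$-dimensional space and $p$ is a seminorm there, then there are $x_1,\dots,x_n$ with

$$R=\sum_{i=1}^nx_i\otimes x_i,\qquad\sum_{i=1}^np(x_i)^2\le\mathbb E\,p(g_R)^2. \tag{5.1}$$

To see this, take $x_i=R^{1/2}o_i$, where $(o_i)$ is a uniformly random orthonormal basis. Polar integration shows that the mean of $\sum p(x_i)^2$ equals $\mathbb E\,p(g_R)^2$.

The square-summable decomposition in the next proof is a version of a theorem of Kwapień and Szymański [15].

**Lemma 5.1.** (a) *If $R_n\ge0$ and $R_n\to0$ strongly, then $\gamma(R_n)\to0$.*

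(b) *If $B(e,r)\subset C$, $R\ge0$ and $\gamma(R)<\lambda r^2$, then $R+\lambda\,e\otimes e\in\mathcal F$.*

*Proof.* Let $P_l$ be the projection onto $\operatorname{span}\{h_1,\dots,h_l\}$, and let $0\le R'\le R$ have finite rank. Then $\mathbb E\,q(P_lg_{R'})^2\le\operatorname{tr}(P_lRP_l)$. The covariance of $(P_m-P_l)g_{R'}$ is at most $\|R\|(P_m-P_l)$. Letting $m\to\infty$ gives

$$\gamma(R)^{1/2}\le\big(\operatorname{tr}P_lRP_l\big)^{1/2}+\|R\|^{1/2}\tau_l. \tag{5.2}$$

The norms $\|R_n\|$ are bounded, so (a) follows by letting first $n$ and then $l$ tend to infinity.

For (b), let $0=l_0<l_1<\cdots$ and write

$$R=\sum_{j\ge0}R^{1/2}(P_{l_{j+1}}-P_{l_j})R^{1/2}.$$

The value of $\gamma$ at the first term is at most $\gamma(R)$. The $j$-th term is dominated by $R^{1/2}(I-P_{l_j})R^{1/2}$. By (a), the $l_j$ can be chosen so that the values of $\gamma$ at all the terms add up to less than $\lambda r^2$. Applying (5.1) to each term, we obtain

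$$R=\sum_kx_k\otimes x_k,\qquad\sum_kt_k^2<\lambda,\qquad t_k=q(x_k)/r.$$

By (2.2) the vectors $d_k^\pm=(t_ke\pm x_k)/\sqrt2$ lie in $C$. They satisfy

$$d_k^+\otimes d_k^++d_k^-\otimes d_k^-=t_k^2\,e\otimes e+x_k\otimes x_k.$$

Sum over $k$ and add the remaining multiple of $e\otimes e$. □

From now on, $Y$ is any set such that $C=\{x:(x,y)\le0\ \forall y\in Y\}$, for instance $Y=C^*$. We use the fact that an ultrapower of $\ell_2$ is isometric, as a Banach lattice, to a space $L^2(\mu)$ [5, 11].

**Lemma 5.2.** *Let $S\ge0$ be bounded, and suppose that all finite matrices $[(Sy_i,y_j)]$, $y_i\in Y$, are completely positive. Then there are $F_n\in\mathcal F_0$ with $F_n\le S$ and $F_n\to S$ strongly.*

*Proof.* Let $(y_i)$ be dense in $Y$. For each $n$, the matrix $[(Sy_i,y_j)]_{i,j\le n}$ is the Gram matrix of non-negative vectors in $\ell_2$. Passing to an ultrapower gives non-negative $v_i\in L^2(\mu)$ with $(v_i,v_j)=(Sy_i,y_j)$ for all $i,j$.

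After countably many atoms are adjoined to the measure space, the map $S^{1/2}y_i\mapsto v_i$ extends to a linear isometry $V:H\to L^2(\mu)$. Put $J=VS^{1/2}$, so that $J^*J=S$. If $f\ge0$, then $(J^*f,y_i)=(f,v_i)\ge0$ for all $i$, and so $-J^*f\in C$.

Since $JH$ is separable and simple functions are dense, there are orthogonal projections $E_n$ with $E_nJ\to J$ strongly, each onto the span of finitely many disjointly supported indicator functions. Write $E_n=\sum\chi\otimes\chi$, where $\chi$ runs over the normalized indicators. Then

$$F_n=J^*E_nJ=\sum(-J^*\chi)\otimes(-J^*\chi)$$

has the required properties. □

**5.3 Theorem.** *Under assumption* (G), *the following are equivalent.*

(a) *The interior of $C$ contains an orthonormal basis of $H$.*

(b) *There is an $e\in\operatorname{int}C$ such that all the finite matrices*

$$\big[(y_i,y_j)-(e,y_i)(e,y_j)\big],\qquad y_i\in Y, \tag{5.3}$$

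*are completely positive.*

(c) *The equivalent conditions of Theorem 4.1 hold.*

*Proof.* Clearly (c) implies (a). If $(e_k)$ is a basis as in (a), take $e=e_1$. Then (5.3) equals $\sum_{k\ge2}[(y_i,e_k)(y_j,e_k)]$, a limit of completely positive matrices. This proves (b).

Assume (b). Scaling $e$ down adds a completely positive matrix to (5.3). We may therefore suppose that $\|e\|\le1$ and $B(e,r)\subset C$, where $0<r\le1$. Lemma 5.2, applied to $I-e\otimes e$, gives

$$I=e\otimes e+F_n+R_n,\qquad F_n\in\mathcal F_0,\quad0\le R_n\le I,\quad R_n\to0\ \text{strongly}. \tag{5.4}$$

By Lemma 5.1(a), fix $n\ge2$ with $\gamma(R_n+\frac2nI)<r^2/2$, and put $t=1/n$. For self-adjoint $D$ with $\|D\|\le t$, write

$$I+D=(1-t)F_n+(1-t)\,e\otimes e+R,\qquad R=(1-t)R_n+tI+D.$$

Here $0\le R\le R_n+2tI$, so $\gamma(R)<(1-t)r^2$. Lemma 5.1(b) gives $I+D\in\mathcal F$. Thus every self-adjoint operator near $I$ is admissible. □

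There is also a finite-dimensional consequence, which contrasts with the lower bounds of [4].

**Proposition 5.4.** *Assume* (G) *and condition* (b) *of Theorem 5.3. There is an $n_0$ such that every Gram matrix $[(y_i,y_j)]_{i,j\le N}$, $y_i\in Y$, of rank $n\ge n_0$ equals $MM^T$ for a non-negative $N\times n$ matrix $M$.*

*Proof.* Take $e$ and $r$ as in (5.4), and put $\eta=r^2/200$. Fix a decomposition

$$I=\sum_{k=0}^md_k\otimes d_k+R,\qquad d_0=e,\quad d_k\in C,\quad R\ge0,\quad\gamma(R)\le\eta^2.$$

Choose $l$ with $\tau_l\sqrt{m+1}\le\eta$, and let $n_0=l+m+2$.

Let $L$ be the span of $y_1,\dots,y_N$, and let $C_L=\{x\in L:(x,y_i)\le0,\ i\le N\}$. Denote by $q_L$ the seminorm (2.1) of this cone in $L$. Since $P_LC\subset C_L$, we have $q_L(P_Lx)\le q(x)$. Also, $C_L$ contains the ball in $L$ of radius $r$ about $P_Le$.

Choose a subspace $U\subset L$ of dimension $m+1$ orthogonal to $h_1,\dots,h_l$, and put $Q=P_L-P_U$. Applying (5.2) to $u\otimes u$ gives

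$$q_L(u)\le q(u)\le\tau_l\|u\|,\qquad u\in U. \tag{5.5}$$

Let $P'$ be the projection onto $R^{1/2}L$, and let $g$ be a centered Gaussian vector with covariance $R^{1/2}P'R^{1/2}\le R$. Then $Qg$ has covariance $QRQ$, and

$$q_L(Qg)\le q(g)+\tau_l\|P_Ug\|.$$

Hence $\mathbb E\,q_L(Qg)^2\le4\eta^2$. By (5.1),

$$QRQ=\sum_{k=m+1}^{n-1}x_k\otimes x_k,\qquad\sum_kq_L(x_k)^2\le4\eta^2.$$

The $n$ vectors $Qd_0,\dots,Qd_m,x_{m+1},\dots,x_{n-1}$ form a Parseval frame for $L\ominus U$. Completing their coordinate matrix to an orthogonal matrix, we see that they are the images under $Q$ of an orthonormal basis $f_0,\dots,f_{n-1}$ of $L$.

Put $v_k=P_Ld_k$ for $k\le m$ and $v_k=0$ for $k>m$. These vectors lie in $C_L$. The difference $f_k-v_k$ equals $P_Uf_k-P_Ud_k$ for $k\le m$, and $P_Uf_k+x_k$ for $k>m$. Both $\sum\|P_Uf_k\|^2$ and $\sum\|P_Ud_k\|^2$ are at most $m+1$. By (5.5),

$$\Big(\sum_kq_L(f_k-v_k)^2\Big)^{1/2}\le4\eta<\frac{r^2}{32}.$$

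By (2.2), Lemma 2.2 now applies in $L$ with radius $r/2$ and $\theta=r/4$. Set $M_{ik}=-(y_i,Vf_k)$. □

## 6. *Examples*

We first take up Example 1.1. Let $K$ be a continuous positive semidefinite kernel on a compact metric space $\Omega$, with reproducing kernel Hilbert space $H$.

**6.1 Theorem.** *Suppose that $H$ is infinite-dimensional and that the centered Gaussian process with covariance $K$ has a version with continuous paths. The following are equivalent.*

(a) *$H$ has an orthonormal basis of strictly positive functions.*

(b) *$K(s,t)=\int\phi(s,\omega)\phi(t,\omega)\,d\mu(\omega)$, where $\mu$ is $\sigma$-finite, each $\phi(s,\cdot)$ is measurable, and each $\phi(\cdot,\omega)$ is continuous and strictly positive.*

(c) *For some strictly positive function $w$, all finite matrices $[K(s_i,s_j)-w(s_i)w(s_j)]$ are completely positive.*

*In this case every matrix $[K(s_i,s_j)]$ of sufficiently large rank $n$ equals $MM^T$ for a non-negative $M$ with $n$ columns.*

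*Proof.* Statement (a) gives (b) with counting measure.

Assume (b). There are $c>0$ and a set $A$ with $0<\mu(A)<\infty$ such that $\phi\ge c$ on $\Omega\times A$. Let $m(s)$ be the mean of $\phi(s,\cdot)$ over $A$. Then

$$c\le m(s)\le\big(K(s,s)/\mu(A)\big)^{1/2}.$$

For small $\theta\in(0,1)$, the functions $\phi(s,\cdot)-\theta m(s)1_A$ are therefore all non-negative. Their inner products are

$$K(s,t)-(2\theta-\theta^2)\mu(A)\,m(s)m(t).$$

Gram matrices of non-negative functions are completely positive, by approximation with simple functions. This proves (c).

Assume (c). Since $K(s,t)-w(s)w(t)$ is positive semidefinite, $w$ belongs to $H$ and is therefore continuous. Let $C$ be the cone of non-negative functions in $H$, and let $Y=\{-K(\cdot,s):s\in\Omega\}$. The interior of $C$ consists of the strictly positive functions in $H$, and

$$q(f)\le\frac{\|w\|}{\min w}\,\|f\|_\infty.$$

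For a Gaussian process with continuous paths and any orthonormal basis $(h_j)$ of $H$, the series $\sum\xi_jh_j$ converges in mean square in $C(\Omega)$ [16, Chapter 3]. Hence (G) holds. Theorem 5.3 with $e=w$ gives (a), and Proposition 5.4 gives the last assertion. □

**Example 6.2.** The heat kernel, at any positive time, of a closed connected Riemannian manifold of positive dimension satisfies (b), by the semigroup property.

So does $\exp(-|s-t|^\alpha)$, $0<\alpha\le2$, on any infinite compact subset of $\mathbb R^d$. Indeed, it is a mixture over $u>0$ of the kernels

$$e^{-u|s-t|^2}=(4u/\pi)^{d/2}\int_{\mathbb R^d}e^{-2u|s-x|^2}e^{-2u|t-x|^2}\,dx.$$

All these kernels have infinite rank, and their processes have continuous paths by Kolmogorov's criterion. Their spaces thus have orthonormal bases of strictly positive functions.

**Example 6.3.** Condition (G) cannot be omitted from Theorem 5.3, even when $Y$ is compact and the Gaussian process is bounded on it. In $H=\mathbb R\oplus\bigoplus_{j\ge1}\mathbb R^j$ take

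$$C=\{(t,x):\ \|x_j\|\le2\sqrt j\,t\ \ \forall j\},\qquad Y=\bigcup_j\Big\{-(1,v):\ v\in\mathbb R^j,\ \|v\|\le\frac1{2\sqrt j}\Big\}.$$

The set $Y$ is compact. The process is bounded on it, since $\|g_j\|/\sqrt j\to1$ almost surely for independent standard Gaussian vectors $g_j\in\mathbb R^j$.

For the interior point $e=(\sqrt3/2,0)$, the entries of (5.3) are $\frac14+(v,v')$. Let $\varepsilon_j$ be random signs and let $\iota_j$ be uniform on $\{1,\dots,j\}$, all independent. These entries are the inner products of the non-negative random variables $\frac12+\varepsilon_j\sqrt j\,v_{\iota_j}$. So condition (b) of Theorem 5.3 holds.

Nevertheless $C$ contains no Riesz basis. Suppose that $d_k=(t_k,x_k)\in C$, and that $\sum d_k\otimes d_k$ is bounded and at least $\alpha I$ with $\alpha>0$. Then $\sum t_k^2<\infty$. Taking the trace over the $j$-th summand gives

$$\alpha\le\sum_k\frac{\|x_{k,j}\|^2}{j}.$$

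Each term is at most $4t_k^2$ and tends to zero as $j\to\infty$. Dominated convergence gives a contradiction.

**Example 6.4.** Flatness cannot be omitted from Theorem 4.2. Let $C=\Gamma_1\oplus\ell_2^+$, with $\Gamma_1$ as in Example 1.2. This cone contains a Parseval frame, so (4.1) equals $1$.

Suppose that $C$ contained Riesz bases with condition numbers tending to $1$. After scaling, the maps $x\mapsto((x,d_k))_k$ would be isomorphisms onto $\ell_2$ whose norms and inverse norms tend to $1$. Their ultraproduct is a unitary map of $\mathbb R^3\oplus\Lambda$ onto $\Lambda$, where $\Lambda=L^2(\mu)$ is the ultrapower of $\ell_2$. It takes both $-\Gamma_1^*$ and $\Lambda_+$ into $\Lambda_+$.

These two cones span their respective summands, and orthogonal non-negative functions have disjoint supports. Hence the image $E$ of $\mathbb R^3$ is disjoint, in the lattice sense, from $E^\perp$. Thus $E$ is a three-dimensional band and has an orthonormal basis of non-negative functions.

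The preimages of these functions have non-negative inner products with $-\Gamma_1^*$. They therefore form an orthonormal basis of $\mathbb R^3$ in $\Gamma_1$, contrary to Example 1.2.
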